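# The best Kronecker index for null space fitting: Worst-case conditioning and computational complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a multi-output system, weighted null space fitting (WNSF) regresses on Hankel rows that are selected by a Kronecker index. Some index is always admissible, but admissibility says nothing about conditioning. This paper asks how well conditioned the best index is, and whether it can be found without enumeration. For stable predictors of order $n$, both questions are answered at the scale $\exp(n^{1+o(1)})$. The index of maximal volume loses at most a factor $n^{O(n)}$ relative to the full Hankel matrix, and a randomized polynomial-time rule nearly matches this guarantee. Conversely, there is a two-output system for which every index is admissible and loses a factor $e^{n/4}/n$. Approximating the best index within $2^{n^{1-\eta}}$ is NP-hard for every $\eta>0$. The loss is also statistical: on a system whose Hankel singular values all equal one, the ordinary least-squares step of WNSF has exponentially large asymptotic variance for every index, while that of the Ho–Kalman algorithm is $O(n)$.

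## 1 Introduction

The WNSF method of He, Qin and Hjalmarsson [1] estimates a state-space model by a sequence of least-squares problems. It first estimates a high-order ARX (HOARX) model and forms the Hankel matrix of its coefficients. The left null space of this matrix is then fitted by ordinary least-squares (OLS) and refined by weighted least-squares (WLS).

With one output, the regressors are the first $n$ rows of the Hankel matrix. With several outputs, a Kronecker index specifies how many consecutive rows each output contributes. The analysis in [1] assumes that the index is admissible, meaning that the selected rows are linearly independent. When no index is known beforehand, it is suggested there to try them all.

This suggestion leads to two questions. If the Hankel matrix is well conditioned, must one of the indices be well conditioned too? And since there can be exponentially many indices, can a nearly optimal one be found without trying them all? We show that both answers are negative, and determine what can be guaranteed instead.

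### 1.1 Related Work

Overlapping canonical forms, and the underlying "nice selections" of rows, go back to the 1970s [2,3]. The classical covering theorem is qualitative: every minimal system admits at least one such form. Criteria for choosing among the forms were proposed in [4], and on-line switching away from an ill-conditioned form in [5].

The closest earlier work is by Wertz, Gevers and Hannan [6]. For processes without inputs, they showed that all admissible forms have the same determinant of the Fisher information. They also observed that some forms can still be better for finite data, and studied heuristic selection rules. The maximal-volume rule below is in the spirit of these heuristics. To our knowledge, no explicit worst-case guarantee for such a rule has been given, and the complexity of the selection problem has not been determined. Balanced forms attached to nice selections [7] use a different state basis from the one in which WNSF regresses.

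If any $n$ rows may be chosen, the situation is well understood. Rows of maximal volume express all other rows with coefficients of modulus at most one, and nearly as good a choice can be computed in polynomial time [8,9]. Exact optimization is NP-hard [10], but the achievable loss is always polynomial. These arguments exchange arbitrary rows, so they do not apply to Kronecker indices.

The sensitivity of null space OLS is bounded in [11] in terms of the smallest singular value of the selected rows. Sun, Li and Mo [12] exhibit superpolynomial ill-conditioning of subspace identification methods (SIMs), caused by small Hankel singular values. The effect studied here is different, since it occurs when all Hankel singular values are equal.

### 1.2 Contributions

Let $\kappa(\nu)$ be the norm of the matrix that expresses all Hankel rows through those selected by the index $\nu$. In this summary the number of outputs is at most $n$.

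1. The index of maximal volume satisfies $\kappa(\nu)\le n^{O(n)}$, and its canonical parameters at lag $s$ are at most $n^{O(s)}$ (Theorem 3.1). This extends the bound $\binom ns$ on the coefficients of a stable polynomial to multi-output systems.
2. An exponential loss is unavoidable, even with two outputs and all poles at the origin (Theorem 3.2).
3. An index with $\kappa(\nu)\le 2^{O(n\log^2 n)}$ can be found in randomized polynomial time (Theorem 4.1). Approximating the optimum within $2^{n^{1-\eta}}$ is NP-hard (Theorem 4.2).
4. For a class of perfectly conditioned systems, $\kappa(\nu)^2$ gives the asymptotic variance of the OLS estimate of the characteristic polynomial, up to a factor $O(n)$ (Theorem 5.1).

### 1.3 Structure

Section 2 sets up the problem. Section 3 bounds the conditioning of the best index, and Section 4 treats its computation. Section 5 gives the statistical consequences. Section 6 relates the results to other methods, and Section 7 concludes. The proofs are collected in the Appendix.

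### 1.4 Notations

(1) For a matrix $X$, we write $X^\dagger$, $\|X\|$, $\|X\|_F$, $\rho(X)$ and $\sigma_j(X)$ for its pseudo-inverse, spectral norm, Frobenius norm, spectral radius and $j$th largest singular value.

(2) The norm of a polynomial is the Euclidean norm of its coefficients. It is at most the maximum modulus of the polynomial on the unit circle.

(3) The $i$th unit vector of $\mathbb Z^p$ is $\mathbf 1_i$, and $\log$ is the natural logarithm. Symbols introduced in an appendix are local to it.

## 2 Preliminaries

Consider a system with $n$ states and $p$ outputs in predictor form,

$$x_{k+1}=Ax_k+B\begin{bmatrix}u_k\\ y_k\end{bmatrix},\qquad y_k=Cx_k+e_k. \tag{1}$$

In [1], the quantities $n,p,A,B$ are called $n_x,n_y,A_K,B_K$.

**Assumption 2.1 (System).** The pair $(C,A)$ is observable, the pair $(A,B)$ is controllable, and $\rho(A)\le1$.

Let $c_1,\dots,c_p$ be the rows of $C$. The observability matrix $\mathcal O$ has rows $c_iA^t$, labelled $(i,t)$, for $1\le i\le p$ and $0\le t<n$. The Hankel matrix of the Markov parameters $g_t=CA^{t-1}B$ is

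$$\mathcal H=\mathcal O\mathcal C,\qquad \mathcal C=[\,B\ \ AB\ \cdots\ A^{q-1}B\,],\qquad q\ge n+1 .$$

For a set $S$ of $n$ labels, $\mathcal O_S$ and $\mathcal H_S$ consist of the corresponding rows.

A *Kronecker index* is a vector $\nu$ of $p$ nonnegative integers with sum $n$. It selects the labels $S(\nu)=\{(i,t):t<\nu_i\}$, and we write $\mathcal O_\nu$ and $\mathcal H_\nu$ for the selected rows. The index is *admissible* if $\mathcal O_\nu$ is invertible. The free parameters of $A$ and $C$ in the associated canonical form are then the coefficients in

$$c_iA^{\nu_i}=\sum_{j=1}^p\sum_{s=1}^{\nu_j}a_{ij,s}\,c_jA^{\nu_j-s},\qquad i=1,\dots,p. \tag{2}$$

We measure the quality of an index by

$$\kappa(\nu):=\|\mathcal H\mathcal H_\nu^\dagger\|=\|\mathcal O\mathcal O_\nu^{-1}\|,\qquad \kappa_*:=\min_\nu\kappa(\nu), \tag{3}$$

with $\kappa(\nu)=\infty$ if $\nu$ is not admissible. This number is at least one and does not depend on $B$ or on the state basis. It bounds the conditioning lost by the selection, since $\sigma_n(\mathcal H_\nu)\ge\sigma_n(\mathcal H)/\kappa(\nu)$. Equality holds when the nonzero singular values of $\mathcal H$ coincide.

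There are two natural benchmarks. For a single output, $\kappa_*=1$. If $S$ maximizes $|\det\mathcal O_S|$ over all sets of $n$ labels, Cramer's rule gives

$$\|\mathcal O\mathcal O_S^{-1}\|_F\le n\sqrt p. \tag{4}$$

**Remark 1.** In [1] all $\nu_i$ are positive. An upper bound on $\kappa_*$ requires that zeros be allowed, because the rows of $C$ may be nearly dependent. Our negative results hold under either convention. Indeed, they use nilpotent $A$, and such a pair can be replaced by

$$C'=[\,I_p\ \ 0\,],\qquad A'=\begin{bmatrix}0&C\\0&A\end{bmatrix}.$$

The admissible indices of the new pair are exactly the old ones increased by $(1,\dots,1)$, with the same values of $\kappa$.

## 3 Conditioning of the Best Index

### 3.1 The Index of Maximal Volume

Call $\nu$ *maximal* if it maximizes $|\det\mathcal O_\nu|$ among Kronecker indices. Equivalently, it maximizes $\det(\mathcal H_\nu\mathcal H_\nu^\top)$. Throughout, put

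$$R:=2^{15}n^6p^2 .$$

**Theorem 3.1.** *Under Assumption 2.1, every maximal index $\nu$ is admissible and satisfies*

$$|a_{ij,s}|\le R^s\quad\text{for all } i,j,s,\qquad\qquad \kappa(\nu)\le(nR)^{2n}. \tag{5}$$

*Proof.* See Appendix A. □

**Remark 2.** The usual exchange argument bounds only the parameters $a_{ij,1}$ with $i\ne j$. For every other parameter, the exchange produces a set of rows that is not of the form $S(\nu)$. The proof instead filters one output repeatedly and shows that the logarithm of the maximal volume is almost convex along this sequence. A large parameter would then force the volume to grow faster than stability permits.

### 3.2 A Case Study

Let $n$ be a multiple of four and $\lambda=n/4$. Take as state space the real polynomials $x(\tau)$ of degree less than $n$, and define

$$Ax=\frac{dx}{d\tau},\qquad c_1x=x(0),\qquad c_2x=x(\lambda). \tag{6}$$

All eigenvalues of $A$ are zero. For a single-output system with this property, all parameters in (2) would vanish.

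**Theorem 3.2.** *For the pair (6), all $n+1$ Kronecker indices are admissible. Each of them has a parameter $a_{ij,s}$ of modulus at least $e^{n/4}/n$, and $\kappa_*\ge e^{n/4}/n$.*

*Proof.* See Appendix B. □

Repeating an output extends the bound on $\kappa_*$ to all $p\ge2$. Together with Theorem 3.1, this gives the following corollary.

**Corollary 1.** *For $2\le p\le n$ and $n$ a multiple of four, the supremum of $\log\kappa_*$ over all systems satisfying Assumption 2.1 lies between $n/4-\log n$ and $O(n\log n)$.*

## 4 Selecting the Index

In this section $A$ and $C$ are given as rational matrices and arithmetic is exact.

### 4.1 Selection by Random Delays

The bound of Theorem 3.1 can be nearly attained without maximizing the volume. We give each output a random delay and discount its rows geometrically. With constant probability, the dominant rows then form a Kronecker index. The use of memoryless random shifts is borrowed from graph decomposition [13].

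Let $n\ge2$, $\Lambda=2n^2pR$ and $\ell=\lceil\log_2(8p)\rceil$.

**Algorithm 1: Index selection by random delays.**

- **Step 1 (Delays).** Draw independent integers $d_1,\dots,d_p\ge0$ with $\mathbb P(d_i=m)=\frac1n(1-\frac1n)^m$. Reject the draw if $\max_i d_i\ge n\ell$.
- **Step 2 (Weighting).** Multiply row $(i,t)$ of $\mathcal O$ by $\Lambda^{d_i-t}$. Compute the orthogonal projector onto the column space of the result.
- **Step 3 (Rounding).** Select the labels at which the diagonal of the projector exceeds $1/2$.
- **Step 4 (Test).** If they form a set $S(\nu)$ with $\kappa(\nu)\le\Lambda^{n(\ell+2)}$, return $\nu$. Otherwise reject the draw.

The matrix $\mathcal H$ can be used in place of $\mathcal O$, since they have the same column space.

**Theorem 4.1.** *Under Assumption 2.1, each draw is accepted with probability at least $1/8$. Hence an index with*

$$\log\kappa(\nu)=O\big(n\log(np)\log(2p)\big)$$

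*is found in expected polynomial time.*

*Proof.* See Appendix C. □

### 4.2 Hardness of Approximation

Since $\kappa_*\ge1$, Algorithm 1 approximates $\kappa_*$ within a factor $2^{n^{1+o(1)}}$ when $p\le n$. The exponent cannot be lowered.

**Theorem 4.2.** *For every fixed $\eta\in(0,1)$, it is NP-hard to find an index with $\kappa(\nu)\le2^{n^{1-\eta}}\kappa_*$. This holds even when $A$ is nilpotent and $p\le n$.*

*Proof.* See Appendix D. □

## 5 Asymptotic Properties

We now show that $\kappa$ governs the accuracy of a quantity that does not depend on coordinates.

Let $A$ be nilpotent and $(C,A)$ observable. Choose the state basis so that $\mathcal O^\top\mathcal O=I$. Then $A^\top A+C^\top C=I$, so there are matrices $B_u\in\mathbb R^{n\times p}$ and $D\in\mathbb R^{p\times p}$ for which

$$\begin{bmatrix}A&B_u\\C&D\end{bmatrix}\ \text{is orthogonal.} \tag{7}$$

**Assumption 5.1 (Experiment).** The data come from (1) with $B=[\,B_u\ \ 0\,]$. The signals $u$ and $e$ are independent Gaussian white noises with identity covariance. The Markov parameters are estimated from $N$ samples by an OLS fit of a HOARX model of fixed order $n+q$.

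By (7), $AA^\top+BB^\top=I$ and hence $\mathcal C\mathcal C^\top=I$. All $n$ nonzero singular values of $\mathcal H$ therefore equal one.

Let $\mathcal H^-$ be $\mathcal H$ with every $g_t$ replaced by $g_{t+1}$. For a set $S$ with $\mathcal O_S$ invertible, define

$$\hat A_S=\hat{\mathcal H}_S^-\hat{\mathcal H}_S^\dagger. \tag{8}$$

For $S=S(\nu)$, this is the OLS estimate in Step 2 of [1, Sec. 4]. The Ho–Kalman estimate [14] is, up to similarity,

$$\hat A_{\rm HK}=(\hat U^\top\hat{\mathcal H}\hat V)^{-1}\hat U^\top\hat{\mathcal H}^-\hat V,$$

where $\hat U$ and $\hat V$ span the leading $n$-dimensional singular subspaces of $\hat{\mathcal H}$. Let $\hat\chi_S$ and $\hat\chi_{\rm HK}$ be the vectors of non-leading coefficients of the two characteristic polynomials. Their true value is zero.

**Theorem 5.1.** *Under Assumption 5.1, as $N\to\infty$, the vectors $\sqrt N\hat\chi_S$ and $\sqrt N\hat\chi_{\rm HK}$ converge in distribution to centered normal laws. Their covariances satisfy*

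$$\tfrac16\|\mathcal O\mathcal O_S^{-1}\|_F^2\le\operatorname{tr}\Sigma_S\le6\|\mathcal O\mathcal O_S^{-1}\|_F^2,\qquad \operatorname{tr}\Sigma_{\rm HK}\le6n. \tag{9}$$

*In particular, $\kappa(\nu)^2/6\le\operatorname{tr}\Sigma_{S(\nu)}\le6n\,\kappa(\nu)^2$.*

*Proof.* See Appendix E. □

Combining this with Theorem 3.2 and (4) gives the following separation.

**Corollary 2.** *For the system built from (6), every Kronecker index gives $\operatorname{tr}\Sigma_{S(\nu)}\ge e^{n/2}/(6n^2)$. On the same data, the Ho–Kalman algorithm gives at most $6n$, and (8) with unrestricted rows of maximal volume gives at most $12n^2$.*

**Remark 3.** Theorem 5.1 concerns the OLS step, whose estimate WNSF uses to build its weighting. We claim no lower bound on the variance after the WLS refinement. The results of Sections 3 and 4 concern the canonical forms themselves and do not depend on the estimator.

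## 6 Relations to Other Methods

### 6.1 Subspace Identification

Corollary 2 separates a SIM from null space OLS by an exponential factor, and it also locates the cause. The regression (8) has polynomial variance on a suitable set of $n$ rows, so a singular value decomposition is not needed for this. The loss comes from requiring the rows of each output to be consecutive from lag zero. That requirement is what gives $\hat A_S$ its canonical pattern of zeros and ones.

### 6.2 Prediction Error Method

The prediction error method can be run in the same overlapping forms, switching form when the conditioning deteriorates [5,15]. Theorem 3.1 shows that the explicit boxes $|a_{ij,s}|\le R^s$, one for each index, cover all stable observable pairs up to similarity. Theorem 3.2 shows that no switching rule can keep these parameters subexponential in $n$, even when all predictor poles are zero.

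## 7 Conclusion

For $p\le n$, the best Kronecker index loses a factor $\exp(n^{1+o(1)})$ in the worst case. A guarantee of this size is available in randomized polynomial time, and it is NP-hard to approximate the optimum within $\exp(n^{1-\eta})$. The loss appears in the asymptotic variance of null space OLS even when the Hankel matrix is perfectly conditioned.

A factor $\log n$ remains between the two bounds in Corollary 1. Algorithm 1 also relies on exact arithmetic, and we have not analyzed a version for noisy Hankel matrices.

## References

[1] J. He, S. J. Qin, H. Hjalmarsson. Weighted null space fitting (WNSF): A link between the prediction error method and subspace identification. arXiv:2411.00506.

[2] K. Glover, J. C. Willems. Parametrizations of linear dynamical systems: Canonical forms and identifiability. *IEEE Trans. Autom. Control* 19, 1974.

[3] M. Hazewinkel, R. E. Kalman. On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems. In *Mathematical Systems Theory*, Springer, 1976.

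[4] L. Ljung, J. Rissanen. On canonical forms, parameter identifiability and the concept of complexity. *IFAC Symposium on Identification*, 1976.

[5] A. J. M. van Overbeek, L. Ljung. On-line structure selection for multivariable state-space models. *Automatica* 18, 1982.

[6] V. Wertz, M. Gevers, E. J. Hannan. The determination of optimum structures for the state space representation of multivariate stochastic processes. *IEEE Trans. Autom. Control* 27, 1982.

[7] R. L. M. Peeters, B. Hanzon, M. Olivi. Canonical lossless state-space systems: Staircase forms and the Schur algorithm. arXiv:1012.3281.

[8] D. E. Knuth. Semi-optimal bases for linear dependencies. *Linear Multilinear Algebra* 17, 1985.

[9] M. Gu, S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17, 1996.

[10] A. Çivril, M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theor. Comput. Sci.* 410, 2009.

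[11] J. He, Y. Xu, Y. Ju, C. R. Rojas, H. Hjalmarsson. Range space or null space: Least-squares methods for the realization problem. arXiv:2505.19639.

[12] S. Sun, J. Li, Y. Mo. Finite sample analysis of MIMO systems identification. arXiv:2310.11790.

[13] G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[14] B. L. Ho, R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14, 1966.

[15] L. Ljung. *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

[16] B. Beckermann, G. Labahn. Fraction-free computation of matrix rational interpolants and matrix GCDs. *SIAM J. Matrix Anal. Appl.* 22, 2000.

[17] M. Jimbo, T. Miwa. Solitons and infinite dimensional Lie algebras. *Publ. RIMS* 19, 1983.

[18] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.

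[19] B. Hanzon, M. Olivi, R. L. M. Peeters. Balanced realizations of discrete-time stable all-pass systems and the tangential Schur algorithm. arXiv:1012.3272.

## A Upper Bound for the Maximal Index

### A.1 Auxiliary Results

Fix $A$ with $\rho(A)\le1$. In this appendix $C$ ranges over all *complex* $p\times n$ matrices for which $(C,A)$ is observable. Put

$$\Delta_\nu(C)=\det\mathcal O_\nu,\qquad V(C)=\max_\nu|\Delta_\nu(C)|,\qquad U(C)=\max_S|\det\mathcal O_S|,$$

where $S$ runs over all sets of $n$ labels. The coefficients of $\det(zI-A)=z^n+\sum_j\chi_jz^{n-j}$ satisfy $|\chi_j|\le\binom nj$, so

$$\sum_{j=1}^n|\chi_j|(2n)^{-j}\le e^{1/2}-1<1. \tag{A.1}$$

We first prove a crude comparison of the two volumes. Only its logarithm will enter the final bound.

**Lemma 1.** *We have $V(C)>0$ and $\log U(C)-\log V(C)\le2n^4p^2\log(2n)$.*

*Proof.* Let $\Gamma=\log(2n)$ and $\omega(i,t)=pt+i-1$, and let $\omega(S)$ be the sum of $\omega$ over $S$. The function

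$$s\mapsto\max_S\big(\log|\det\mathcal O_S|-s\,\omega(S)\big)$$

is convex and piecewise affine, with at most $n^2p$ slopes. Hence one set $S$ attains the maximum throughout some interval $[s-\Gamma,s+\Gamma]\subset[0,2\Gamma n^2p]$. In particular $s\ge\Gamma$.

Put $\tilde c_{i,t}=e^{-s\omega(i,t)}c_iA^t$ and $\tilde A=e^{-sp}A$, so that $\tilde c_{i,t}\tilde A=\tilde c_{i,t+1}$. Use the scaled rows with labels in $S$ as a basis. Exchanging one label changes $\omega(S)$ by a nonzero integer. By Cramer's rule and optimality at $s\pm\Gamma$, every $\tilde c_{i,t}$ with $t<n$ and $(i,t)\notin S$ has coordinates of modulus at most $e^{-\Gamma}=1/(2n)$.

By the Cayley–Hamilton theorem and (A.1), each $\tilde c_{i,n}$ has coordinates of modulus at most one. Thus all entries of $\tilde A$ in this basis have modulus at most one. If $t<n$ and $(i,t)\notin S$, the coordinates of $\tilde c_{i,t+1}$ are therefore at most $1/2$ in modulus, so $(i,t+1)\notin S$.

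It follows that $S=S(\nu)$ for some $\nu$. Optimality at $s$ gives $\log U-\log|\Delta_\nu|\le sn^2p\le2\Gamma n^4p^2$. □

Fix an output $j$ and a complex number $z$ with $|z|>1$. For $m\in\mathbb Z$, let $C_m$ be $C$ with $c_j$ replaced by $c_j(I-A/z)^m$. This leaves the span of the rows $c_jA^t$ unchanged, so $(C_m,A)$ is observable.

**Lemma 2.** *For $m\ge0$,*

$$\log V(C_m)-\log V(C)\le3n^5p^2+2n^2m/|z|.$$

*Proof.* Use as a basis a set of rows attaining $U(C)$. The rows $c_iA^t$ with $t<n$ have coordinates of modulus at most one. By (A.1) and induction, the coordinates of $c_iA^t$ are at most $(2n)^t$ for every $t$.

By the binomial theorem, all rows of the observability matrix of $(C_m,A)$ have coordinates at most $(2n)^{n-1}(1+2n/|z|)^m$. Expanding the determinant gives

$$V(C_m)\le U(C)\,(2n)^{n^2}e^{2n^2m/|z|}.$$

Now apply Lemma 1 and $\log(2n)\le n$. □

For an admissible $\nu$, define the $p\times p$ matrices

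$$Y_{ij}(z)=-\sum_{s=1}^{\nu_j}a_{ij,s}z^{-s},\qquad M(z)=I+Y(z).$$

The next lemma expresses their entries as ratios of volumes. Identities of this kind are classical in rational interpolation [16] and in the theory of tau functions [17].

**Lemma 3.** *If $\nu$ is admissible for $C$, then*

$$\frac{\Delta_\nu(C_1)}{\Delta_\nu(C)}=M_{jj}(z),\qquad \frac{\Delta_\nu(C_{-1})}{\Delta_\nu(C)}=\big(M(z)^{-1}\big)_{jj}. \tag{A.2}$$

*If moreover $i\ne j$ and $\nu_j\ge1$, then*

$$\left|\frac{\Delta_{\nu+\mathbf 1_i-\mathbf 1_j}(C_1)}{\Delta_\nu(C)}\right|=|zY_{ij}(z)|. \tag{A.3}$$

*Proof.* Choose the basis in which $\mathcal O_\nu=I$, and call the selected labels of output $i$ its chain.

For a set $\mathcal I$ of outputs, the principal minor of $I-A/z$ on their chains equals $\det M_{\mathcal I\mathcal I}(z)$. To see this, eliminate the labels that are not last in their chain. They form a unit triangular block, and the Schur complement has entries $\delta_{il}-\sum_sa_{il,s}z^{-s}$. An output with an empty chain has a unit column in $M$ and does not affect the determinant.

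Replacing $c_j$ by $c_jf(A)$ multiplies $\Delta_\nu$ by the principal minor of $f(A)$ on chain $j$. With $f(A)=I-A/z$, this gives the first identity in (A.2). With $f(A)=(I-A/z)^{-1}$, Jacobi's formula for minors of an inverse gives $\det M'/\det M=(M^{-1})_{jj}$. Here $M'$ is $M$ with row and column $j$ removed.

For (A.3), expand along the unchanged unit rows, which leaves the columns of chain $j$. The first $\nu_j-1$ remaining rows are bidiagonal, with entries $1$ and $-1/z$. The last row is $(a_{ij,\nu_j},\dots,a_{ij,1})$. The determinant is $\sum_sa_{ij,s}z^{1-s}$. □

### A.2 Proof of Theorem 3.1

Maximal indices are admissible by Lemma 1. Call a radius $r$ *valid* if, for every $C$, every maximal index of $C$ and every $|z|\ge r$,

$$|Y_{jj}(z)|\le\tfrac18\quad\text{for all }j,\qquad |zY_{ij}(z)|\le2\quad\text{for all }i\ne j. \tag{A.4}$$

We show that large radii are valid, and then decrease the radius in small steps down to $R$.

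**(1) Large radii are valid.** For a maximal index, all $a_{ij,s}$ are bounded uniformly in $C$. If $\nu_i<n$, this follows from Cramer's rule and Lemma 1. If $\nu_i=n$, they are the numbers $-\chi_s$. Moreover, for $i\ne j$,

$$|a_{ij,1}|=|\Delta_{\nu+\mathbf 1_i-\mathbf 1_j}/\Delta_\nu|\le1 .$$

Hence (A.4) holds for all sufficiently large $r$.

**(2) A weaker bound at a smaller radius.** Suppose that $r$ is valid and that $r':=(1-\frac1{2n})r\ge R/2$. We will show that $r'$ is valid.

The functions in (A.4) are polynomials in $1/z$ of degree at most $n$. When $r$ is replaced by $r'$, their maximum moduli grow by at most the factor $(r/r')^n\le2$. So for every $C$, every maximal index and $|z|\ge r'$,

$$|Y_{jj}(z)|\le\tfrac14,\qquad |Y_{ij}(z)|\le4/r'\quad(i\ne j).$$

In particular $\|M'-I\|\le\frac14+4p/r'\le\frac12$ and $|M_{jj}|\ge\frac34$. The Schur complement formula then gives

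$$M_{jj}\,(M^{-1})_{jj}=\frac1{1-\vartheta},\qquad |\vartheta|\le\frac43\cdot2\cdot\frac{16p}{r'^2}\le\varepsilon:=\frac{43p}{r'^2}. \tag{A.5}$$

**(3) Almost convexity.** Fix $C$, $j$ and $|z|\ge r'$, and put $v_m=\log V(C_m)$. Apply (A.2) and (A.5) to $C_m$ and one of its maximal indices. This index is also a candidate for $C_{m-1}$ and $C_{m+1}$, so

$$v_{m+1}+v_{m-1}-2v_m\ge-\log(1+\varepsilon)\ge-\varepsilon .$$

Summing twice gives $v_m-v_0\ge m(v_1-v_0)-\varepsilon m(m-1)/2$. Compare this with Lemma 2 at $m=\lceil r'\rceil$. Since $r'\ge2^{14}n^6p^2$,

$$v_1-v_0\le\frac{3n^5p^2+2n^2+43p}{r'}\le\frac{48n^5p^2}{r'}\le\theta:=\frac1{256n}. \tag{A.6}$$

**(4) The smaller radius is valid.** Let $\nu$ be maximal for $C$. By (A.2), (A.3) and (A.6), for all $|z|\ge r'$,

$$|1+Y_{jj}(z)|\le e^\theta,\qquad |zY_{ij}(z)|\le e^\theta\le2\quad(i\neq j).$$

The second bound is trivial when $\nu_j=0$. Parseval's identity on $|z|=r'$ turns the first bound into

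$$\sum_s|a_{jj,s}|^2r'^{-2s}\le e^{2\theta}-1\le4\theta .$$

By the Cauchy–Schwarz inequality, $|Y_{jj}(z)|\le\sqrt{4n\theta}=1/8$ for $|z|\ge r'$. Thus $r'$ is valid.

After finitely many such steps we reach a valid radius smaller than $R$, so $R$ is valid. Cauchy's estimates give $|a_{jj,s}|\le R^s/8$ and $|a_{ij,s}|\le2R^{s-1}$ for $i\ne j$. This proves the first part of (5).

**(5) The remaining rows.** Give the row vector $x=\sum_{j,s}x_{j,s}\,c_jA^{\nu_j-s}$ the norm $|x|_R=\sum_{j,s}|x_{j,s}|R^{-s}$. By (2), $|c_iA^{\nu_i}|_R\le n$. Checking on the basis vectors then gives $|xA|_R\le nR\,|x|_R$. Hence, for $t\ge\nu_i$,

$$\big|\text{coefficient of }c_jA^{\nu_j-s}\text{ in }c_iA^t\big|\le(nR)^{t-\nu_i+s}. \tag{A.7}$$

All $n^2p$ entries of $\mathcal O\mathcal O_\nu^{-1}$ are therefore at most $(nR)^{2n-1}$ in modulus, and $\kappa(\nu)\le n\sqrt p\,(nR)^{2n-1}\le(nR)^{2n}$. □

## B Proof of Theorem 3.2

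The vector $\mathcal O_\nu x$ lists the derivatives of $x$ of order less than $\nu_1$ at $0$ and of order less than $\nu_2$ at $\lambda$. If it vanishes, $x$ has $n$ zeros counted with multiplicity, so $x=0$. Every index is therefore admissible.

The reflection $\tau\mapsto\lambda-\tau$ exchanges the rows of the two outputs up to sign, so we may assume $\nu_1\le\nu_2$. If $\mathcal O_\nu x$ is a coordinate vector, then $c_iA^{\nu_i}x$ is one of the parameters in (2). For $\nu_i<n$ it is also an entry of $\mathcal O\mathcal O_\nu^{-1}$. It suffices to find such an $x$ with $|c_iA^{\nu_i}x|\ge e^{n/4}/n$.

If $\nu_1=0$, take $x=(\tau-\lambda)^\lambda/\lambda!$. Then

$$|c_1x|=\frac{\lambda^\lambda}{\lambda!}\ge\frac{e^\lambda}{e\sqrt\lambda}\ge\frac{e^{n/4}}n .$$

If $1\le\nu_1\le n/2$, take

$$x(\tau)=(1-\tau/\lambda)^{\nu_2}\sum_{j=0}^{\nu_1-1}\binom{\nu_2+j-1}{j}(\tau/\lambda)^j .$$

The sum is a Taylor polynomial of $(1-\tau/\lambda)^{-\nu_2}$. Hence $x(0)=1$ and all other selected derivatives vanish. Moreover,

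$$|c_2A^{\nu_2}x|=\frac{\nu_2!}{\lambda^{\nu_2}}\binom{n-1}{\nu_1-1}=\prod_{j=\nu_1}^{n-1}\frac j\lambda .$$

As $\nu_1$ increases, this product first increases and then decreases. Its minimum is thus at $\nu_1=1$ or at $\nu_1=n/2$. At the first point it equals $n!/(4\lambda^n)\ge(4/e)^n/4$. At the second it is at least $2^{n/2}$. Both bounds exceed $e^{n/4}/n$. □

## C Proof of Theorem 4.1

For each vector $d'$ of $p$ nonnegative integers, choose a maximal index $\nu=\nu(d')$ of the pair with output rows $c_i'=\Lambda^{d_i'}c_i$. Consider Steps 2 and 3 for the delays $d=d'+\nu(d')$.

The weighted row with label $(i,t)$ is $\Lambda^{\nu_i-t}c_i'A^t$. Express the unselected weighted rows through the selected ones, with coefficient matrix $Z$. By (A.7), each entry of $Z$ has modulus at most

$$(nR/\Lambda)^{t-\nu_i+s}\le\frac1{2np},$$

so $\|Z\|_F\le1/2$. After reordering the rows, the column space in Step 2 is the range of $\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$. The diagonal of its projector is at least $4/5$ on $S(\nu)$ and at most $1/4$ elsewhere. Step 3 therefore selects $S(\nu)$.

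In particular $d$ determines $\nu$, and hence $d'$. So the map $d'\mapsto d'+\nu(d')$ is injective. Since the entries of $\nu$ sum to $n$, the probability of drawing $d'+\nu(d')$ is $(1-1/n)^n\ge1/4$ times that of drawing $d'$. The image of the map thus has probability at least $1/4$.

Step 1 rejects with probability at most $p(1-1/n)^{n\ell}\le p2^{-\ell}\le1/8$. With probability at least $1/8$, the draw therefore lies in the image and passes Step 1. Then $0\le d_i'\le d_i<n\ell$. Applying Theorem 3.1 to the scaled pair and undoing the scaling gives

$$\kappa(\nu)\le\Lambda^{n\ell}(nR)^{2n}\le\Lambda^{n(\ell+2)},$$

so Step 4 accepts. All weights have polynomially many bits, and Steps 2–4 consist of rational linear algebra. □

## D Hardness of Approximation

### D.1 Auxiliary Results

For an integer $b\ge1$, put

$$J=8b,\qquad m=1280b,\qquad L=2^{22}b,\qquad h(z)=2^b\Big(\frac{1+z}2\Big)^m .$$

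We need two properties of $h$. It is very small on part of the unit circle, and $1+th$ has many zeros inside the unit disc.

**Lemma 4.** *There is a polynomial $\varphi$ of degree $J-1$ with $\|\varphi\|\ge2^{-2b}$ and $\|\varphi h\|\le2^{-20b}$.*

*Proof.* Take $\varphi=((1-z)/2)^{J-1}$. The moduli of its $J$ coefficients sum to one, so $\|\varphi\|\ge J^{-1/2}\ge2^{-2b}$.

At $z=e^{2\mathrm i\omega}$ we have $|\varphi h|=2^b|\sin\omega|^{J-1}|\cos\omega|^m$. The maximum occurs where $\sin^2\omega=(J-1)/(J-1+m)<1/64$. It is therefore at most $2^b8^{-(J-1)}\le2^{-20b}$. □

**Lemma 5.** *For every real $t$ with $1\le|t|\le2^b$, there is a monic complex polynomial $\alpha$ of degree $L-J$ with*

$$\|\alpha\,(1+th)\bmod z^L\|\le2^{-8b}.$$

*Proof.* The zeros of $1+th$ are $-1+\mu e^{\mathrm i\omega}$, where the angles $\omega$ are spaced by $2\pi/m$ and $\mu=2(2^b|t|)^{-1/m}$. Since $2^{-x}\le1-x/2$ on $[0,1]$, we have $1\le\mu\le2-1/1280$.

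At least $J$ zeros have $|\omega|\le\pi J/m=\pi/160$, and then $\omega^2\le1/2560$. Their squared modulus is

$$1-\mu(2\cos\omega-\mu)\le1-1/2560 .$$

With $\delta=1/10240$, they lie in the disc $|z|\le1-2\delta$. Let $\psi$ be the monic factor of $1+th$ formed from $J$ of them.

Write $z^L=\alpha\psi+\beta$ with $\deg\beta<J$. Hermite's interpolation formula gives

$$\beta(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1-\delta}\frac{\zeta^L}{\psi(\zeta)}\,\frac{\psi(\zeta)-\psi(z)}{\zeta-z}\,d\zeta .$$

On $|z|=1$ we thus have

$$|\beta|\le e^{-L\delta}(2/\delta)^{J+1}\le e^{-L\delta}2^{135b},\qquad |\psi|\ge(2\delta)^J\ge2^{-104b},\qquad |1+th|\le2^{3b}.$$

Modulo $z^L$, the product $\alpha(1+th)$ equals the polynomial $-\beta(1+th)/\psi$. Its norm is at most $e^{-L\delta}2^{242b}$, which is less than $2^{-8b}$ because $L\delta>400b$. □

### D.2 Proof of Theorem 4.2

We reduce from PARTITION, which is NP-complete [18]. Given positive integers $w_1,\dots,w_r$, it asks whether $\sum_j\epsilon_jw_j=0$ for some signs $\epsilon_j=\pm1$.

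**(1) Construction.** Let $b$ be the least integer with $2^b\ge\sum_jw_j$ and $b^\eta\ge2^{22}(r+1)$. It is polynomial in the length of the input. Set $n=(r+1)L$, so that $n^{1-\eta}\le b$.

Identify row vectors with elements of $(\mathbb R[z]/(z^L))^{r+1}$, whose standard generators are $f_0,\dots,f_r$. The vectors $z^kf_j$ with $k<L$ form the coordinate basis. Let $A$ act on rows as multiplication by $z$. The $p=2r+1$ output rows are

$$c_0=f_0-\sum_{j=1}^rf_j,\qquad c_j^\pm=f_j\pm w_jh\,f_0\quad(1\le j\le r).$$

These rational matrices can be written down in polynomial time. For any signs $\epsilon_j$,

$$c_j^+-c_j^-=2w_jh\,f_0,\qquad c_0+\sum_jc_j^{\epsilon_j}=(1+t_\epsilon h)f_0,\qquad t_\epsilon:=\sum_j\epsilon_jw_j. \tag{D.1}$$

Also $f_j=(c_j^++c_j^-)/2$ and $f_0=c_0+\sum_j(c_j^++c_j^-)/2$. The coefficient matrix of these last identities has Frobenius norm $\sqrt{r+1}\le2^b$. Applying them at every power of $z$ gives a left inverse of $\mathcal O$ of norm at most $2^b$. So the pair is observable, and

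$$\sigma_n(\mathcal O)\ge2^{-b}. \tag{D.2}$$

**(2) If a partition exists, then $\kappa_*\le2^{5b}$.** Suppose $t_\epsilon=0$. Give the index $L$ to $c_0$ and to each $c_j^{\epsilon_j}$, and the index zero to the other outputs. By (D.1),

$$c_j^{-\epsilon_j}=c_j^{\epsilon_j}-2\epsilon_jw_jh\Big(c_0+\sum_lc_l^{\epsilon_l}\Big).$$

Hence the selected rows span all rows, and the index is admissible. Multiplication by $h$ modulo $z^L$ has norm at most $2^b$, so

$$\kappa(\nu)\le2+2\|w\|\,2^b\sqrt{r+1}\le2+2^{3b+1}\le2^{5b}.$$

**(3) If no partition exists, then $\kappa_*\ge2^{7b}$.** Let $\nu$ be admissible. None of its entries exceeds $L$, since $A^L=0$.

The vectors $c_j^+-c_j^-$ are all proportional. Hence there is at most one $j$ for which both $c_j^+$ and $c_j^-$ have a positive index. Let $s$ be the smaller of these two indices, with $s=0$ if there is no such $j$.

For every $j$, let $\epsilon_j$ be the sign with the larger index, breaking ties arbitrarily. The indices of $c_0,c_1^{\epsilon_1},\dots,c_r^{\epsilon_r}$ sum to $(r+1)L-s$. Each of them is therefore at least $L-s$. There are two cases.

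- If $s\ge J$, then $\varphi\,(c_j^+-c_j^-)=2w_j\varphi h\,f_0$ is a combination of selected rows. By Lemma 4, its coefficient vector has norm at least $2^{-2b}$, while the combination has norm at most $2^{-18b}$.
- If $s<J$, take $\alpha$ from Lemma 5 with $t=t_\epsilon$, which is a nonzero integer of modulus at most $2^b$. Since $\deg\alpha<L-s$, the vector $\alpha\,(c_0+\sum_jc_j^{\epsilon_j})$ is a combination of selected rows. Its coefficient vector has norm at least one. By (D.1), the combination has norm at most $2^{-8b}$.

The singular values of a real matrix are the same over $\mathbb R$ and $\mathbb C$, so $\sigma_n(\mathcal O_\nu)\le2^{-8b}$ in both cases. With (D.2),

$$\kappa(\nu)\ge\sigma_n(\mathcal O)/\sigma_n(\mathcal O_\nu)\ge2^{7b}.$$

**(4) Conclusion.** Suppose $\kappa(\nu)\le2^{n^{1-\eta}}\kappa_*\le2^b\kappa_*$. By (2) and (3) of this proof, $\kappa(\nu)\le2^{6b}$ holds exactly when a partition exists. This inequality can be tested in polynomial time. □

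## E Proof of Theorem 5.1

**(1) Errors in the Markov parameters.** By (7), the function $\Theta(z)=D+C(zI-A)^{-1}B_u$ is unitary on the unit circle [19, Prop. 3.2]. Put $g_0=[\,D\ \ 0\,]$. Since $g_s=0$ for $s>n$, unitarity reads

$$\sum_{s\ge0}g_sg_{s+t}^\top=\delta_{t0}I_p,\qquad t\ge0. \tag{E.1}$$

The transfer function from $u$ to $y$ is $G=\Theta-D$, of norm at most two on the unit circle. The map from $(u,e)$ to $(u,y)$ is $\left[\begin{smallmatrix}I&0\\G&I\end{smallmatrix}\right]$. It and its inverse have norm at most $1+\sqrt2<\sqrt6$. So the covariance $\bar R$ of the HOARX regressor has its eigenvalues in $[1/6,6]$.

The HOARX model is exact and of fixed order. By the central limit theorem for least-squares [15, Ch. 9], $\sqrt N(\hat g-g)$ converges in distribution to a centered normal vector with covariance $I_p\otimes\bar R^{-1}$. This covariance lies between $I/6$ and $6I$.

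Both estimators are smooth functions of $\hat g$ near $g$, so they are asymptotically normal. It remains to compute the total variance of their derivatives along a perturbation $\xi=(\xi_t)$ of $g$ with independent standard normal entries. The traces in (9) are within a factor six of these variances.

**(2) The residual is white.** Let $E$ and $E^-$ be the perturbations of $\mathcal H$ and $\mathcal H^-$ induced by $\xi$. Orthogonality in (7) gives

$$-B^\top A=g_0^\top C,\qquad (A^{s-1}B)^\top-(A^sB)^\top A=g_s^\top C\quad(s\ge1).$$

Collecting the coefficient of each $\xi_t$, and using $A^n=0$, we obtain

$$E^-\mathcal C^\top-E\,\mathcal C^\top A=ZC,\qquad Z_{(i,t)}=\sum_{s=0}^n\xi^{(i)}_{t+s+1}\,g_s^\top. \tag{E.2}$$

Here $Z_{(i,t)}$ is row $(i,t)$ of $Z$, and $\xi_t^{(i)}$ is row $i$ of $\xi_t$. By (E.1), the entries of $Z$ are independent standard normal variables.

**(3) Null space OLS.** Write $T=\mathcal O_S$. At the true system the regression (8) has zero residual, its solution is $TAT^{-1}$, and $\mathcal H_S^\dagger=\mathcal C^\top T^{-1}$. The derivative of $T^{-1}\hat A_ST$ is therefore

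$$\dot A=T^{-1}E_S^-\mathcal C^\top-AT^{-1}E_S\mathcal C^\top .$$

Since $A$ is nilpotent, the derivative of $\det(zI-A)$ is $-\sum_{j=0}^{n-1}\operatorname{tr}(A^j\dot A)z^{n-j-1}$. By cyclicity of the trace and (E.2),

$$\operatorname{tr}(A^j\dot A)=\operatorname{tr}\big(A^jT^{-1}Z_SC\big)=\operatorname{tr}\big(CA^jT^{-1}Z_S\big).$$

This has variance $\|CA^jT^{-1}\|_F^2$. The sum over $j$ is $\|\mathcal O\mathcal O_S^{-1}\|_F^2$, which proves the first part of (9).

**(4) Ho–Kalman.** The characteristic polynomial of $\hat A_{\rm HK}$ does not depend on the bases chosen for the two singular subspaces. Choose bases that vary smoothly and equal $\mathcal O$ and $\mathcal C^\top$ at the true system.

For the exact Hankel matrices, every nearby pair of bases gives a matrix similar to $A$. The variation of the bases thus contributes nothing to first order. The remaining derivative is

$$\mathcal O^\top(E^-\mathcal C^\top-E\,\mathcal C^\top A)=\mathcal O^\top ZC .$$

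As in part (3), the total variance is $\|\mathcal O\mathcal O^\top\|_F^2=n$. □
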